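# Covering numbers and the complexity of the split equilibrium problem with nonexpansive mappings in finite-dimensional uniformly convex spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many evaluations are needed to solve approximately a split equilibrium problem constrained by the fixed points of two nonexpansive mappings, each acting in its own normed space. The spaces have dimension at most $d$ and moduli of convexity of a fixed power type. The bifunctions are pseudomonotone and Hölder continuous with bounded subgradients, and a solution lies in a known ball. We give a deterministic algorithm whose number of evaluations is at most a covering number of the domains times a polynomial in $d$ and in the logarithms of the accuracy, the covering margin and the data bounds. Covering numbers of the same kind give a lower bound. For norms that are also smooth of power type, polynomially many evaluations suffice on the whole space and on every domain that is a union of balls of a fixed radius. On suitable convex cones in $\ell_p^d$, $1<p<\infty$, $p\ne2$, exponentially many are necessary. The upper bound fails without the convexity assumption on the norm, and it fails for quasi-nonexpansive mappings.

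**Key words:** Split equilibrium problem, nonexpansive mapping, uniformly convex space, oracle complexity, illumination number, ellipsoid method

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real normed space. A mapping $T:C\to C$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ on $C$. It is quasi-nonexpansive if its fixed point set $F(T)$ is nonempty and this inequality holds whenever $y\in F(T)$. For a bifunction $f$ on $C$, the solutions of the equilibrium problem [2] form the set
$$EP(C,f)=\{p\in C: f(p,y)\ge0\ \ \forall y\in C\}.$$

Now let $C\subset E_1$ and $Q\subset E_2$ be closed and convex, and let $L:E_1\to E_2$ be linear. Given bifunctions $f$ on $C$ and $\Theta$ on $Q$, and mappings $T:C\to C$ and $S:Q\to Q$, consider the problem
$$\text{find } p\in EP(C,f)\cap F(T)\quad\text{with}\quad Lp\in EP(Q,\Theta)\cap F(S).\tag{1.1}$$
It contains the split feasibility problem of Censor and Elfving [6]. Dinh et al. [9] solved it for nonexpansive $T$ and $S$ in Hilbert spaces.

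Oyewole et al. [14] studied (1.1) in Banach spaces, with a generalized mixed bifunction $\Theta$. They replaced nonexpansive mappings by quasi-$\varphi$-nonexpansive ones, where $\varphi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ and $J$ is the duality mapping. This replacement matters. The inequality $\varphi(p,Tx)\le\varphi(p,x)$ confines $p$ to a half-space, as an extragradient step for $f$ does, so the two kinds of information can be combined. The inequality $\|Tx-p\|\le\|x-p\|$ generally describes a nonconvex set of points $p$.

Matsushita and Takahashi [13] handled nonexpansive mappings by projecting onto convex hulls of sets of approximate fixed points, which finitely many evaluations do not determine. More recently, bounds polynomial in the dimension and in $\log(1/\varepsilon)$ were obtained for finding an $\varepsilon$-fixed point in $\ell_p$ norms, first for the number of evaluations [7, 11] and then, for finite $p$, for the running time [8, 16]. These results concern finding some approximate fixed point. In (1.1) the point must also satisfy other constraints, one of them expressed in a different norm.

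In this paper we treat (1.1) for nonexpansive mappings in finite dimensions. The relevant quantity is the number of slightly smaller balls, centered in $C$, that are needed to cover the part of a sphere lying in $C$. When $C$ is the whole space, this is the classical illumination number of the unit ball. We prove the following.

1. If the norms are uniformly convex of power type, the bifunctions satisfy Assumption B below, and a solution lies in a known ball, then the covering numbers of $C$ and $Q$ bound the complexity up to a polynomial factor (Theorem 3.7). A Lipschitz convex function can be minimized over the solutions at the same cost.
2. In every norm, a covering number divided by $2d$ is essentially a lower bound for deterministic methods at sufficiently high accuracy (Theorem 3.8).
3. For norms that are also smooth of power type, the complexity is polynomial on a large class of domains (Corollary 4.2). It is exponential on certain cones in $\ell_p^d$ for every $p\in(1,\infty)$ other than $2$ (Example 4.3).

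We count evaluations and make no claim about running time. The proof builds on the reduction of optimization to membership due to Yudin and Nemirovskii (see [10, Section 4.3] and [12]). That reduction needs a convex set with a known interior ball. Here $F(T)$ may have empty interior and an unknown affine hull, and the sets of approximate fixed points, which are what we can test, need not be convex. Lemmas 3.3–3.5 overcome these difficulties.

## 2. Preliminaries

Let $E=(\mathbb R^d,\|\cdot\|)$. We write $|\cdot|$ for the Euclidean norm, $B$ for its closed unit ball, and $P_C$ for the Euclidean projection onto $C$. The moduli of convexity and smoothness are
$$\delta_E(t)=\inf\{1-\tfrac12\|x+y\|:\|x\|,\|y\|\le1,\ \|x-y\|\ge t\},$$
$$\rho_E(t)=\sup\{\tfrac12(\|x+ty\|+\|x-ty\|)-1:\|x\|=\|y\|=1\}.$$

**Definition 2.1** Let $a\in C$, $0<s\le1$ and $0\le\theta\le1/2$. Denote by $\operatorname{cov}_\theta(C;a,s)$ the least size of a set $Y\subset C$ with the following property: for each $u\in C$ with $\|u-a\|=s$, some $y\in Y$ satisfies $\|u-y\|<(1-\theta)s$. Put
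$$\operatorname{cov}_\theta(C)=\sup_{a,s}\operatorname{cov}_\theta(C;a,s).$$

A volume comparison gives $\operatorname{cov}_\theta(C)\le5^d$. By compactness, $\operatorname{cov}_\theta(E)$ equals the illumination number of the unit ball [3] for all sufficiently small $\theta\ge0$.

Fix a smallest such set $Y(a,s)$. Its points lie within $2s$ of $a$. Applying the definition to a point of the segment $[a,x]$ gives
$$x\in C,\ \|x-a\|\ge s\quad\Longrightarrow\quad\min_{y\in Y(a,s)}\|x-y\|\le\|x-a\|-\theta s.\tag{2.1}$$

Fix $q\ge2$ and $\Lambda\ge d$, and put $C_\Lambda=C\cap\Lambda B$.

**Assumption A:** The space $E$ satisfies:

A1. $|x|\le\|x\|\le\Lambda|x|$ for all $x$;

A2. $\delta_E(t)\ge t^q/\Lambda$ for $0<t\le2$.

By John's theorem, A1 holds in suitable coordinates.

**Assumption B:** For all $x,x',y\in C_\Lambda$, the bifunction $f$ satisfies:

B1. $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$;

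B2. $f(x,\cdot)$ is convex on $C_\Lambda$ and has a subgradient of Euclidean norm at most $\Lambda$ at $y$;

B3. $|f(x,y)-f(x',y)|\le\Lambda|x-x'|^{1/q}$.

The norms, the domains, $L$ and the constants are known to the algorithm. The other data are accessed by calls. A call to $f$ returns either a subgradient as in B2, or a minimizer and the minimum of $f(x,\cdot)$ on $C_\Lambda$. An evaluation of $T$ at $x\in C$ *with error* $e$ returns a point of $C$ within distance $e$ of $Tx$.

**Lemma 2.2** [10, Section 3.3] *Let $e\in\mathbb R^k$ be a unit vector. The set $\{v\in B:\langle e,v\rangle\le1/(2k)\}$ lies in an explicitly given ellipsoid of volume at most $\exp(-1/(20k))\operatorname{vol}B$.*

**Lemma 2.3** [4] *Let $K\subset\mathbb R^d$ be nonempty, compact and convex. Let $Z$ be an upper semicontinuous mapping from $K$ to the nonempty compact convex subsets of $\mathbb R^d$. Then there are $x\in K$ and $\xi\in Z(x)$ with $\langle\xi,y-x\rangle\ge0$ for all $y\in K$.*

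The next lemma is a quantitative finite-dimensional form of Bruck's result on convex combinations of approximate fixed points [5].

**Lemma 2.4** *Assume A2. Let $G:K\to E$ be nonexpansive, where $K$ is convex with diameter at most $2R$. For $0<b\le R$, put*
$$c=6R\Lambda,\qquad \eta=c\,(b/c)^{q^{\lceil\log_2(d+1)\rceil}}.$$
*Then $\|x-Gx\|\le b$ on the convex hull of $\{x\in K:\|x-Gx\|\le\eta\}$.*

**Proof** Suppose that $G$ moves $x$ and $y$ by at most $e$, where $0<e\le R$. Put $z=(1-t)x+ty$, $\ell=\|x-y\|$ and $w=(z+Gz)/2$. Both $z$ and $Gz$ lie within $t\ell+e\le3R$ of $x$, and within $(1-t)\ell+e$ of $y$. By A2,
$$\ell\le\|w-x\|+\|w-y\|\le\ell+2e-\frac{\|z-Gz\|^q}{\Lambda(3R)^{q-1}}.$$
Hence $\|z-Gz\|\le c(e/c)^{1/q}$. By Carathéodory's theorem, every convex combination is obtained in $\lceil\log_2(d+1)\rceil$ rounds of two-point combinations. Iterating the estimate proves the lemma. $\square$

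We also need the centerpoint method of [7, 11]. For completeness we adapt it to an arbitrary norm and domain.

**Lemma 2.5** *Let $G:C\to C$ be $(1-\kappa)$-Lipschitz, where $0<\kappa\le1$, and let its fixed point $x^*$ satisfy $\|x^*\|\le R$. Let $0<\delta\le R$ and $e=\kappa^2\delta/24$. A point of $C$ within $\delta$ of $x^*$ can be found with $O(d^2\log(R/e))$ evaluations of $G$ with error $e$.*

**Proof** We first show that for every finite nonempty $P\subset C$ there is $x\in C$ such that
$$\#\{p\in P:\|y-p\|\ge\|x-p\|\}\ge\frac{\#P}{d+1}\qquad\forall y\in C.\tag{2.2}$$
Call $P'\subset P$ large if it omits fewer than $\#P/(d+1)$ points, and put
$$Z(x)=\bigcap_{P'\text{ large}}\operatorname{conv}\bigcup_{p\in P'}\partial\|\cdot\|(x-p).$$
Any $d+1$ large sets have a common point, so $Z(x)\ne\emptyset$ by Helly's theorem. The mapping $Z$ is bounded and has closed graph. Fix $p_1\in P$ and apply Lemma 2.3 on
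$$K=\{x\in C:\|x-p_1\|\le1+2\operatorname{diam}P\}$$
to obtain $x$ and $\xi$.

If (2.2) fails for $y$, the points $p$ with $\|y-p\|<\|x-p\|$ form a large set, and therefore $\langle\xi,y-x\rangle<0$. Thus (2.2) holds for $y\in K$. Taking $y=p_1$ gives $\|x-p_1\|\le2\operatorname{diam}P$. So the ball constraint is inactive at $x$, and both the variational inequality and (2.2) extend to all $y\in C$.

Start with an $e$-net $P$ of $\{x\in C:\|x\|\le R\}$ of size at most $(3R/e)^d$. Let $p^*\in P$ be within $e$ of $x^*$. Choose $x$ as in (2.2), and let $y$ be the returned value of $Gx$. If $\|x-y\|\le\kappa\delta/2$, then $\|x-x^*\|\le\delta$ and we stop. Otherwise $\|x-x^*\|>\kappa\delta/8$, so
$$\|y-p^*\|\le\|x-p^*\|+3e-\kappa\|x-x^*\|<\|x-p^*\|.$$
Delete the points counted in (2.2) and repeat. Since $p^*$ is never deleted, the process stops within the stated number of steps. $\square$

## 3. Main result

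Let $E_1$ and $E_2$ have dimension at most $d\le\Lambda$ and satisfy Assumption A, and put $k=\dim E_1$. Let $|Lx|\le\Lambda|x|$ for all $x$. Let $T$ and $S$ be nonexpansive, and let $f$ and $\Theta$ satisfy Assumption B. We assume that
$$\Gamma=\{p: p\text{ solves (1.1)},\ |p|\le\Lambda,\ |Lp|\le\Lambda\}\ne\emptyset.$$

An *$\varepsilon$-solution* is a pair $(x,y)\in C\times Q$ such that
$$|Lx-y|\le\varepsilon,\qquad\|x-Tx\|\le\varepsilon,\qquad\|y-Sy\|\le\varepsilon,$$
$$f(x,\cdot)\ge-\varepsilon\ \text{ on }C_\Lambda,\qquad\Theta(y,\cdot)\ge-\varepsilon\ \text{ on }Q_\Lambda.$$
We also allow a convex objective $h:\mathbb R^k\to\mathbb R$ that is $\Lambda$-Lipschitz on $2\Lambda B$ for the Euclidean norm. A call to $h$ returns a value and a subgradient.

Fix $0<\theta\le1/2$ and put
$$W=\max\{\Lambda,1/\theta,1/\varepsilon,10^4\},\qquad\varepsilon_1=W^{-4q-3},\qquad r_*=\frac{\min\{\varepsilon_1,W^{-51d(d+1)}\}}{2W}.$$
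A quantity is called *polynomial* if it is bounded by a polynomial in $d$ and $\log W$ that depends only on $q$.

**Algorithm 3.1.** Carry out the preparation of Proposition 3.6 for $T$ and for $S$. Start with the ellipsoid $2\Lambda B\subset\mathbb R^k$. In each iteration, write the current ellipsoid as $X(B)$ with $X$ affine, and let $c=X(0)$. Perform the following steps until one of them produces a cut, and then update the ellipsoid by Lemma 2.2.

**Step I:** If $|X(v)|>2\Lambda$ for some $|v|\le1/(2k)$, cut with a hyperplane separating $X(v)$ from $2\Lambda B$.

**Step II:** Apply Lemma 3.2 to $f$ at $c$ and to $\Theta$ at $Lc$.

**Step III:** Apply Proposition 3.6 to $T$ with the map $X$, and to $S$ with the map $L\circ X$.

**Step IV:** Record the pair $(P_{C_\Lambda}c,\,P_{Q_\Lambda}Lc)$ and the value $h(c)$. Take $\xi\in\partial h(c)$. Stop if $\xi=0$, and otherwise use the cut $\langle\xi,x-c\rangle\le0$.

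After at most $\lceil20k^2\log(2\Lambda/r_*)\rceil+1$ iterations, return the pair with the least recorded value.

Step II uses the extragradient cut of [15], which is also used in [14]. Extragradient cuts were combined with the ellipsoid method in [1].

**Lemma 3.2** *Let $c$ be a point and $x=P_{C_\Lambda}c$. With at most two calls to $f$ one can either certify that $|c-x|\le\varepsilon_1$ and $f(x,\cdot)\ge-1/W$ on $C_\Lambda$, or find a unit vector $e$ with $\langle e,c-p\rangle\ge\varepsilon_1$ for all $p\in EP(C,f)\cap\Lambda B$.*

**Proof** If $|c-x|>\varepsilon_1$, normalize $c-x$. Otherwise let $y$ minimize $f(x,\cdot)$ on $C_\Lambda$, and suppose that $f(x,y)<-1/W$. Put $t=W^{-4q}$ and $z=(1-t)x+ty$. By B3, $f(z,y)\le-1/(2W)$. Convexity and $f(z,z)=0$ then give $f(z,x)\ge t/(2W)$.

Let $\xi$ be a subgradient of $f(z,\cdot)$ at $x$ as in B2. Since $f(z,p)\le0$ by B1,
$$\langle\xi,c-p\rangle\ge\frac t{2W}-W\varepsilon_1\ge W\varepsilon_1.$$
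Take $e=\xi/|\xi|$. $\square$

Up to the end of Proposition 3.6, $(E,C,T)$ stands for either $(E_1,C,T)$ or $(E_2,Q,S)$, and in formulas $d=\dim E$. Fix $p_0\in F(T)\cap\Lambda B$, which is used only in the analysis, and put
$$R=W^6,\qquad\zeta=W^{-36},\qquad D=W^{51d},\qquad b=D^{-(d+1)}.$$
We first replace $F(T)$ by a chain of convex sets. The required precision increases by only a fixed factor from one set to the next, so the chain can have polynomial length.

**Lemma 3.3** *For every polynomial $m$ there are compact convex sets*
$$\{x\in C:\|x-p_0\|\le R\}\supset K_0\supset K_1\supset\dots\supset K_m\supset F(T)\cap\Lambda B$$
*with $\|x-Tx\|\le b$ on $K_0$ and with the following property. Given $1\le j\le m$ and $y\in C$ with $\|y-p_0\|\le R-1$, one can compute a point $z$ such that*
$$z\in K_{j-1},\qquad\|z-x\|\le\|y-x\|+b\quad\forall x\in K_j.\tag{3.1}$$
*This takes polynomially many evaluations of $T$ with error $\exp(-P)$, for a polynomial $P$.*

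We call $z$ the *answer of level $j$* at $y$.

**Proof** Let $\eta$ be given by Lemma 2.4 for the tolerance $b/2$. Put $\eta_j=\eta\,(\eta/4R)^j$ and
$$K_j=\operatorname{conv}\{x\in C:\|x-p_0\|\le R,\ \|x-Tx\|\le\eta_j\}.$$
Lemma 2.4 gives the assertion about $K_0$.

Fix $j$ and let $\lambda=4R/\eta_{j-1}$. For $y\in C$, let $Gy$ be the fixed point of the contraction $x\mapsto(y+\lambda Tx)/(1+\lambda)$ of $C$. The defining equation shows that $G$ is nonexpansive and that
$$\|y-Gy\|\le\lambda\|y-Ty\|,\qquad\lambda(Gy-TGy)=y-Gy.$$
Thus $G$ fixes $p_0$, and it moves each point generating $K_j$ by at most $\lambda\eta_j=\eta$. By Lemma 2.4, now applied to $G$, it moves every point of $K_j$ by at most $b/2$.

For $y$ as in the statement, we have $\|Gy-p_0\|\le R-1$ and $\|Gy-TGy\|\le2R/\lambda=\eta_{j-1}/2$. Hence every $z\in C$ within $\eta_{j-1}/4$ of $Gy$ satisfies (3.1). Lemma 2.5 computes such a point. Since $q^{\lceil\log_2(d+1)\rceil}\le q(d+1)^{\log_2q}$, the number $\log(1/\eta_m)$ is polynomial. This gives the bounds on the cost and the error. $\square$

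Next we find an approximate affine hull of these sets, together with a relative interior ball. This is the only place where the covering number enters.

**Lemma 3.4** *Let $N$ be polynomial. Put $n^*=\lceil223d^3\log W\rceil$ and $m=n^*(N+1)+1$. With at most $n^*(1+d\operatorname{cov}_\theta(C))$ answers one can find an index $j$ with $N<j<m$, a point $a\in C$ with $\|a-p_0\|\le4W^4$, a linear subspace $V$, and a number $r\in[b/\zeta,1]$ such that*
$$a+(V\cap rB)\subset K_j+\zeta rB,\qquad K_{j-N}\subset a+V+\zeta rB.\tag{3.2}$$

**Proof** We maintain an index $j$ and points $z_1,\dots,z_n\in K_j$. Initially $j=m-1$, and $z_1$ is the answer of level $m$ at $P_C0$. Put
$$a=\frac1n\sum_iz_i,\qquad A=b^2I+\sum_i(z_i-a)(z_i-a)^{\mathsf T},\qquad|x|_A=\langle A^{-1}x,x\rangle^{1/2}.$$
Let $e_1,\dots,e_d$ be orthonormal eigenvectors of $A$, with eigenvalues $\alpha_1^2\ge\dots\ge\alpha_d^2$, where $\alpha_d\ge b$.

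If $|x|_A\le1/n$, then $x=bw+\sum_ic_i(z_i-a)$ with $|w|^2+\sum_ic_i^2\le n^{-2}$. Subtracting their mean from the $c_i$, we may assume that $\sum_ic_i=0$. Then $a+x-bw=\sum_i(c_i+1/n)z_i$ is a convex combination, so
$$|x|_A\le1/n\quad\Longrightarrow\quad a+x\in K_j+bB.\tag{3.3}$$

For each $l$ with $s_l:=W^3\alpha_l\le1$, compute the answers of level $j-N$ at all points of $Y(a,s_l)$. If some answer $z$ has $|z-a|_A>2$, append it to the list, replace $j$ by $j-N-1$, and repeat. Otherwise stop.

*Termination.* As long as $n\le n^*\le W^4$, (3.1) with $x=p_0$ gives $\|z_i-p_0\|\le2\Lambda^2+3i\le4W^4$. So all the queries are admissible, and the eigenvalues of $A$ are at most $W^{17}$. Appending $z$ adds $\frac n{n+1}(z-a)(z-a)^{\mathsf T}$ to $A$, which at least triples $\det A$. Hence $3^{n-1}\le(W^{17}/b^2)^d$, and $n\le1+221d^3\log W<n^*$. The process therefore stops before the levels are exhausted.

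*Rounding.* We claim that at termination
$$|p-a|_A\le W^{11d}\qquad\forall p\in K_{j-N}.\tag{3.4}$$
Let $u=p-a$, and let $u_l$ be its orthogonal projection onto $\operatorname{span}\{e_l,\dots,e_d\}$. Put
$$\beta_l=|u_l|/\alpha_l,\qquad\Sigma_l=1+\sum_{i<l}\beta_i.$$
It suffices to prove $\beta_l\le W^{10}\Sigma_l$ for every $l$, because then $|u|_A\le\Sigma_{d+1}\le(1+W^{10})^d$.

Suppose that $\beta_l>W^{10}\Sigma_l$. Since $|u|\le2R$, we have $s_l\le1$, so the points of $Y(a,s_l)$ were queried. Let $U=\operatorname{span}\{e_1,\dots,e_{l-1}\}$, and let $w$ minimize $\|\cdot\|$ on $u+U$. Then $|u_l|\le|w|\le\|w\|\le\Lambda|u_l|$.

If $l=1$, then $w=u$. If $l>1$, then $w-u_l\in U$ has Euclidean norm at most $\Lambda|u_l|\le\Lambda\beta_{l-1}\alpha_{l-1}$, while $|u-u_l|_A\le\Sigma_l$. In both cases,
$$|w-u|_A\le2\Lambda\Sigma_l.$$
Put $t=1/(4n\Lambda\Sigma_l)$. By (3.3) and the identity
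$$a+tw=tp+(1-t)\Big(a+\frac t{1-t}(w-u)\Big),$$
some $x\in K_{j-N}$ satisfies $\|x-a-tw\|\le\Lambda b\le W\alpha_l$. Moreover, $\|tw\|\ge t\beta_l\alpha_l\ge W^5\alpha_l/4$, so $\|x-a\|\ge s_l$.

By (2.1) and (3.1), one of the answers $z$ satisfies
$$\|x-z\|\le\|x-a\|-\theta s_l+b\le\|tw\|-(W^2-W-1)\alpha_l.$$
On the other hand, $|z-a|_A\le2$, so $z-a$ lies within Euclidean distance $2\alpha_l$ of $U$. Since $tw$ has least norm in $tw+U$,
$$\|x-z\|\ge\|tw-(z-a)\|-W\alpha_l\ge\|tw\|-3W\alpha_l.$$
The last two estimates contradict each other. This proves (3.4).

*Choice of $V$.* One of the $d+1$ intervals $(D^{-i-1},D^{-i})$, $0\le i\le d$, contains no $\alpha_l$. For this $i$, put
$$V=\operatorname{span}\{e_l:\alpha_l\ge D^{-i}\},\qquad r=D^{-i}/n.$$
Then $b\le W^{11d}D^{-i-1}\le\zeta r$. The two inclusions in (3.2) now follow from (3.3) and (3.4). $\square$

The next lemma produces a cut although no single convex function can be evaluated accurately. Each computed value is only known to lie, approximately, between two consecutive functions of a chain.

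**Lemma 3.5** *Let $\mu>0$ and $\Delta\ge1$, and put*
$$\lambda=16k^2\Delta,\qquad\sigma=\frac1{8k\lambda^2},\qquad N=\lceil\Delta/\sigma^2\rceil+2.$$
*Let $g_0\le\dots\le g_N$ be convex functions on $\mathbb R^k$. Suppose that for $1\le i\le N$ and $|v|\le1/(2k)$ we can compute a number $\psi_i(v)\in[\mu,\mu\exp\Delta]$ such that*
$$g_{i-1}(v)\le(1+\sigma^2)\psi_i(v),\qquad\text{and}\qquad\psi_i(v)\le g_i(v)\ \text{ if }\psi_i(v)>\mu.\tag{3.5}$$
*If $\psi_1(0)>\mu$, then at most $2kN$ such computations yield a unit vector $e$ with $\langle e,w\rangle\le1/(2k)$ for every $w\in B$ with $g_N(w)\le0$.*

**Proof** Put $\Phi_i(v)=\log\psi_i(v)-\lambda|v|^2$, and start from $i=1$, $v=0$. Compute $\Phi_{i+1}$ at the $2k$ points $v\pm\sigma e_l$, where the $e_l$ are the coordinate vectors. If one of these values is at least $\Phi_i(v)+\sigma^2$, move to that point, increase $i$ by one, and repeat.

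Throughout, $\log\mu<\Phi_i(v)\le\log\mu+\Delta$. Hence $\psi_i(v)>\mu$ and $|v|\le1/(4k)$, and there are fewer than $\Delta/\sigma^2$ moves. When the process stops, (3.5) gives $g_i(v)>0$ and
$$g_i(v\pm\sigma e_l)\le g_i(v)\exp\big(\pm2\lambda\sigma v_l+(\lambda+2)\sigma^2\big).$$
The exponent has absolute value at most $\lambda\sigma\le1$.

Let $g_i(v)\chi$ be a subgradient of $g_i$ at $v$. The left side above is at least $g_i(v)(1\pm\sigma\chi_l)$. Since $\exp t\le1+t+t^2$ for $|t|\le1$, we obtain $|\chi_l-2\lambda v_l|\le2\lambda^2\sigma$ for every $l$.

If $w\in B$ and $g_N(w)\le0$, then $g_i(w)\le0$, and so
$$0\ge1+\langle\chi,w-v\rangle\ge1+2\lambda\langle v,w-v\rangle-4\sqrt k\,\lambda^2\sigma\ge\tfrac12+2\lambda\langle v,w-v\rangle.$$
Thus $e=v/|v|$ has the required property if $v\ne0$. If $v=0$, no such $w$ exists and any $e$ will do. $\square$

**Proposition 3.6** *After a preparation using $1+\operatorname{cov}_\theta(C)$ times polynomially many evaluations of $T$, the following can be done with polynomially many evaluations. Given an affine map $X:\mathbb R^k\to E$ with $|X(v)|\le W^3$ for $|v|\le1/(2k)$, either*

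*(i) certify that $|X(0)-z|\le W^{-3}$ for some $z\in C$ with $\|z-Tz\|\le b$, or*

*(ii) find a unit vector $e$ such that $\langle e,w\rangle\le1/(2k)$ whenever $w\in B$ and $X(w)\in(F(T)\cap\Lambda B)+bB$.*

**Proof** Put $\mu=W^{-10}$ and $\Delta=117d^2\log W\le W^3$, and take $\sigma$ and $N$ from Lemma 3.5. Then $N$ is polynomial and $\sigma\ge W^{-12}$. The preparation is Lemma 3.4 with this $N$.

Let $\pi$ be the orthogonal projection onto $V$. For $0\le i\le N$, put
$$M_i=\pi(K_{j-N+i}-a)+\zeta r(V\cap B),\qquad\gamma_i(x)=\min\{t\ge1:\pi(x-a)\in tM_i\}.$$
By (3.2), $M_i\supset V\cap rB$. The functions $\gamma_i$ are therefore finite and convex, and they increase with $i$.

*A membership test.* For $y\in a+V$ with $|y-a|\le5W^4$ and for $i\ge1$, compute the answer $z$ of level $j-N+i$ at $P_Cy$. This query is admissible, because $\|P_Cy-p_0\|\le5W^5+4W^4\le R-1$. Accept $y$ if $|z-y|\le3W\zeta r$.

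If $y-a\in M_i$, then by (3.2) both $y$ and $P_Cy$ lie within Euclidean distance $2\zeta r$ of a point of $K_{j-N+i}$. By (3.1), $|z-y|\le(2W+3)\zeta r$, so $y$ is accepted. Conversely, if $y$ is accepted, then
$$y-a\in M_{i-1}+3W\zeta r(V\cap B)\subset(1+3W\zeta)M_{i-1}.$$

*Approximate values.* Let $|x|\le W^3$, so that $|x-a|\le5W^4$. We test the points $a+\pi(x-a)/t$ for $1\le t\le W^5/b$. The largest value of $t$ is accepted. If $t=1$ is accepted, put $t_i(x)=1$. Otherwise, bisection finds a rejected value $t_i(x)$ and an accepted value at most $t_i(x)+\zeta$, in polynomially many tests. In both cases,
$$t_i(x)\le\gamma_i(x),\qquad\gamma_{i-1}(x)\le(1+4W\zeta)\,t_i(x).$$
Define
$$g_i=\gamma_i\circ X-1,\qquad\psi_i=\max\{t_i\circ X-1,\ \mu\}.$$
Then $\mu\le\psi_i\le W^5/b\le\mu\exp\Delta$. Also $t_i\circ X\le2\psi_i/\mu$ and $8W\zeta/\mu\le W^{-24}\le\sigma^2$. Hence (3.5) holds.

*The alternatives.* Put $\omega(v)=|(I-\pi)(X(v)-a)|$. Every $w$ described in (ii) satisfies $g_N(w)=0$ and $\omega(w)\le2\zeta r<\mu$.

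If $\omega(0)>\mu$, a normalized subgradient of $\omega$ at $0$ gives (ii); if this subgradient vanishes, there is no such $w$. If $\psi_1(0)>\mu$, Lemma 3.5 gives (ii).

In the remaining case, $\omega(0)\le\mu$ and $g_0(0)\le2\mu$, so $\pi(X(0)-a)\in(1+2\mu)M_0$. By (3.2), some $z\in K_{j-N}$ then satisfies
$$|X(0)-z|\le4\mu R+\mu+3\zeta\le W^{-3}.$$
Since $z\in K_0$, this is (i). $\square$

We can now prove the main theorem.

**Theorem 3.7** *Let $E_1$ and $E_2$ have dimension at most $d\le\Lambda$ and satisfy Assumption A. Let $C\subset E_1$ and $Q\subset E_2$ be closed and convex, let $T:C\to C$ and $S:Q\to Q$ be nonexpansive, and let $f$ and $\Theta$ satisfy Assumption B. Let $L$ and $h$ be as above, and assume that $\Gamma\ne\emptyset$. For every $\varepsilon>0$ and $0<\theta\le1/2$, Algorithm 3.1 returns an $\varepsilon$-solution $(x,y)$ with $h(x)\le\inf_\Gamma h+\varepsilon$. It makes at most*
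$$\big(1+\operatorname{cov}_\theta(C)+\operatorname{cov}_\theta(Q)\big)\,P$$
*calls to $T,S,f,\Theta$ and $h$, where $P$ is a polynomial in $d$ and $\log W$ depending only on $q$. The evaluations of $T$ and $S$ may have error $\exp(-P)$.*

**Proof** Fix $p\in\Gamma$. When Step I produces no cut, both $X$ and $L\circ X$ satisfy the hypothesis of Proposition 3.6. In the coordinates given by $X$, every cut implies an inequality of the form required by Lemma 2.2. By Lemma 3.2, Proposition 3.6 and the choice of $r_*$, the cuts of Steps I–III remove no point of $p+r_*B$ from the current ellipsoid.

If all iterations are performed, the last ellipsoid has smaller volume than $p+r_*B$. Some $p'\in p+r_*B$ was therefore removed in Step IV, at a center $c$ with
$$h(c)\le h(p')\le h(p)+\Lambda r_*.$$
If the algorithm stops early, its last center minimizes $h$, so the same bound on $h(c)$ holds.

A recorded pair $(x,y)$ has passed Steps II and III. It thus satisfies both equilibrium inequalities, and
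$$|Lx-y|\le(\Lambda+1)\varepsilon_1\le\varepsilon.$$
By Proposition 3.6(i), $x$ is within Euclidean distance $2W^{-3}$ of a point of $C$ that $T$ moves by at most $W^{-3}$. Hence $\|x-Tx\|\le W^{-3}+4W^{-2}\le\varepsilon$, and likewise $\|y-Sy\|\le\varepsilon$. The returned pair satisfies $h(x)\le h(p)+\Lambda(r_*+\varepsilon_1)\le h(p)+\varepsilon$, and $p\in\Gamma$ was arbitrary.

There are polynomially many iterations, each of polynomial cost. Adding the two preparations gives the stated bound. $\square$

The covering number cannot be removed from this estimate.

**Theorem 3.8** *Let $E_1$ have dimension $d\le\Lambda$ and satisfy A1. Let $a\in C$ with $|a|\le\Lambda-1$, and let*
$$0<s\le1,\qquad0\le\theta\le\frac1{2\Lambda^2},\qquad0<\varepsilon<\frac s{4\Lambda^2}.$$
*Suppose that a deterministic method finds an $\varepsilon$-solution, whenever $T$ is nonexpansive and $\Gamma\neq\emptyset$, from $n$ evaluations of $T$ with error $\theta s$. Then*
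$$n\ge\frac{\operatorname{cov}_\theta(C;a,s)}{2d}-1.$$
*This holds even if $E_2=\mathbb R$, $Q$ is a half-line, $S=I$ and $f=\Theta=0$. The case $\theta=0$ corresponds to exact evaluations.*

**Proof** For each of the $2d$ signed coordinate functionals $L$, take $Q=[La+s/\Lambda^2,\infty)$ and run the method for at most $n$ evaluations, answering each with $a$. The queries and outputs of these runs form a set $Y\subset C$ of at most $2d(n+1)$ points.

If the asserted bound fails, there is $u\in C$ with $\|u-a\|=s$ and $\|u-y\|\ge(1-\theta)s$ for all $y\in Y$. The mapping
$$T_ux=a+\big(1-\|x-u\|/s\big)_+(u-a)\tag{3.6}$$
is a nonexpansive self-mapping of $C$. It fixes $u$, and $\|T_uy-a\|\le\theta s$ on $Y$.

For one of the functionals we have $L(u-a)\ge s/\Lambda^2$, and then $u\in\Gamma$. The corresponding run is a valid run for $T_u$. If its output $(x,y)$ were an $\varepsilon$-solution, we would have
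$$\|x-T_ux\|\ge L(x-a)-\theta s\ge s/\Lambda^2-\varepsilon-\theta s>\varepsilon,$$
a contradiction. $\square$

**Remark 3.9** Take $C=E_1$ and $E_2=\mathbb R$, and let $I_1$ be the illumination number of the unit ball of $E_1$. Under the hypotheses of Theorem 3.7, and for $\varepsilon<1/(4\Lambda^2)$, the deterministic complexity with exact evaluations lies between $I_1/(2d)-1$ and $I_1$ times a polynomial. Here $W$ is formed with any $\theta>0$ for which $\operatorname{cov}_\theta(E_1)=I_1$.

## 4. Examples

We first exhibit domains with small covering numbers.

**Proposition 4.1** *Let $0<\tau,\kappa\le1$, and suppose that $\rho_E(\tau)\le\tau/(200d)$. Let the closed convex set $C$ be either a union of closed balls of $E$ of radius $\kappa$, or a nonexpansive retract of $E$. Then $\operatorname{cov}_\theta(C)\le2d+1$ for $\theta=\tau\kappa/(400d^2)$.*

**Proof** Let $g$ be a functional of norm one with $g(x)=\|x\|$. Since $\rho_E(t)/t$ is nondecreasing,
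$$\|x+z\|\le\|x\|+g(z)+\frac{\|z\|}{100d}\qquad\text{if }\|z\|\le\tau\|x\|.\tag{4.1}$$
Let $e_1,\dots,e_d$ be an Auerbach basis, so that these vectors and their coordinate functionals all have norm one.

Suppose first that $C$ is a union of balls. Fix $a$ and $s$, and put $\beta=1/(16d)$, $t=\tau\kappa s/3$ and $r=t\beta/4$. Let $u\in C$ satisfy $\|u-a\|=s$, and let $g$ be a norm-one functional with $g(u-a)=s$.

**Case 1:** $C$ contains the ball of radius $r$ about $a$. Take $Y=\{a\pm re_i\}$. Since $\max_i|g(e_i)|\ge1/d$, (4.1) gives a point $y\in Y$ with $\|u-y\|\le s-r/(2d)<(1-\theta)s$.

**Case 2:** Some boundary point $a'$ of $C$ has $\|a-a'\|\le r$. It lies on the sphere of a ball of radius $\kappa$ contained in $C$, with center $a'-\kappa v$, say. A norm-one functional $\nu$ supporting $C$ at $a'$ satisfies $\nu(v)=1$. Put
$$Z=\{-v\}\cup\{\pm(e_i-\nu(e_i)v):1\le i\le d\},\qquad Y=\{a'+t(z-\beta v):z\in Z\}.$$
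For $z\in Z$ we have $\|z-\beta v\|\le3$ and $\nu(z-\beta v)\le-\beta$. By (4.1), $Y$ lies in that ball, and hence in $C$.

The vector $w=(u-a')/s$ satisfies $\|w\|\le2$, $\nu(w)\le0$ and $g(w)\ge1/2$. It is therefore a combination of $d+1$ elements of $Z$ with coefficients in $[0,2]$, and some $z\in Z$ has $g(z)\ge2\beta$. For the corresponding $y\in Y$, (4.1) gives
$$\|u-y\|\le s-t\beta/2+r=s-r<(1-\theta)s.$$

For a nonexpansive retract, take the set $Y$ of Case 1 in $E$ and apply the retraction to it. $\square$

Taking $\tau=(200d\Lambda)^{-q}$ and $\kappa=1/\Lambda$ gives the following consequence of Theorem 3.7.

**Corollary 4.2** *In addition to the hypotheses of Theorem 3.7, let $\rho_{E_i}(t)\le\Lambda t^{1+1/q}$ for $0<t\le1$ and $i=1,2$. Let each of $C$ and $Q$ be a union of closed balls of radius $1/\Lambda$ or a nonexpansive retract. Then, for $0<\varepsilon\le1/2$, the number of calls is bounded by a polynomial in $d$ and $\log(\Lambda/\varepsilon)$ that depends only on $q$.*

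For $1<p<\infty$, the conditions on the norms hold in finite-dimensional subspaces of $L^p$, of the Sobolev spaces $W^{m,p}$ and of the Schatten classes $S_p$, with $q$ depending only on $p$. The condition on the domains holds for the whole space, for balls of radius at least $1/\Lambda$, and for the closed $1/\Lambda$-neighborhood of any convex set. In a Euclidean space it holds for every closed convex set.

The remaining examples use the following special case of (1.1). A functional $g$ of norm at most one and a constant $c>0$ are given, and $T$ has a fixed point $p$ with $\|p\|\le2$ and $g(p)\ge4c$. The task is to
$$\text{find }x\in C\text{ with }g(x)\ge3c\text{ and }\|x-Tx\|\le c.\tag{4.2}$$
In a Hilbert space, alternating $(I+T)/2$ with the projection onto $C\cap\{g\ge4c\}$ solves (4.2) in $O(c^{-2})$ steps, even for quasi-nonexpansive $T$.

Below, $c$ is independent of the dimension and evaluations are exact. The lower bounds hold for randomized methods that succeed with probability at least $1/2$. By averaging, it suffices to consider a deterministic method on a random instance.

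**Example 4.3** *Let $H$ be a nonzero finite-dimensional smooth normed space and let $1<p<\infty$. Exclude the case in which $p=2$ and $H$ is Euclidean. Then, for large $n$, the space $\ell_p^n(H)$ contains a closed convex cone $C$ on which (4.2) for nonexpansive $T:C\to C$ needs $\exp(\Omega(n))$ evaluations. In particular, this applies to $\ell_p^n$ for $p\ne2$.*

**Proof** Normalize the norm as $\|x\|^p=n^{-1}\sum_i\|x_i\|^p$. Let $j$ be the gradient of $\|\cdot\|^p/p$ on $H$; it is odd and continuous.

Suppose that $\mathbb Ej(\xi)=0$ for every finitely valued random vector $\xi$ of mean zero. Taking $\xi$ uniform on $x,y,-x-y$ shows that $j$ is additive, hence linear. Then $\|\cdot\|^p$ is a quadratic form, which is the excluded case. So some $\xi$ of mean zero has $\mathbb Ej(\xi)\ne0$. After a small translation of $\xi$, the functional $e^*=-\mathbb Ej(\xi)$ satisfies $e^*(\mathbb E\xi)>0$. Put
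$$g(x)=\frac1{n\|e^*\|}\sum_ie^*(x_i),\qquad5c=\frac{e^*(\mathbb E\xi)}{\|e^*\|(\mathbb E\|\xi\|^p)^{1/p}},\qquad C=\{x:g(x)\ge\tfrac c2\|x\|\}.$$

Let $\xi_1,\dots,\xi_n$ be independent copies of $\xi$. Let $u$ be the vector $(\xi_1,\dots,\xi_n)$ divided by its norm, conditioned on being defined and satisfying $g(u)\ge4c$. By the law of large numbers, this event has probability at least $1/2$ for large $n$. We claim that, for some $c'>0$ and all large $n$,
$$\mathbb P(\|x-u\|<1)\le\exp(-c'n)\qquad\forall x\in C.\tag{4.3}$$

By convexity, $\|x-u\|<1$ implies $\sum_i\langle j(\xi_i),x_i\rangle>0$. This last condition is homogeneous in $x$, so we may assume $\|x\|=1$. It then implies
$$\frac1n\sum_i\langle j(\xi_i)+e^*,x_i\rangle>\frac c2\|e^*\|.$$
Let $A$ bound $\|j(\xi)+e^*\|$. The terms with $\|x_i\|>t$ contribute at most $At^{1-p}$, which is below $c\|e^*\|/4$ for a large constant $t$. Before conditioning, the other terms are independent, have mean zero and are bounded by $At$. Hoeffding's inequality proves (4.3).

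Now take $T_ux=(1-\|x-u\|)_+u$, as in (3.6). Run a method that makes $N$ queries, answering each with $0$. With probability at least $1-(N+1)\exp(-c'n)$, the mapping $T_u$ vanishes at all these queries and at the output $x$. In that event $\|x-T_ux\|\ge g(x)$, so (4.2) fails. $\square$

For $H=\mathbb R$, Corollary 4.2 shows that the problem becomes polynomial if $T$ is available as a nonexpansive self-mapping of a neighborhood of this cone, even one of width $2^{-n}$.

In the last two examples the domain is the whole space, so the covering number is small by Proposition 4.1.

**Example 4.4** *Let $1<p<\infty$ and $p\ne2$. For continuous quasi-nonexpansive mappings on all of $\ell_p^{n+1}$, problem (4.2) needs $\exp(\Omega(n))$ evaluations.*

**Proof** Use $g$, $c$ and $u$ from Example 4.3 with $H=\mathbb R$, and write points as $(x,s)\in\ell_p^n\oplus_p\mathbb R$. Given a budget of $N$ evaluations, put $M=2^{N+4}$ and $\delta=1/(2M)$. Choose $a$ uniformly in $\{1/M,2/M,\dots,1\}$, independently of $u$. Let $\pi(s)$ be the point of $[s-\delta,s+\delta]$ nearest to $a$, and put
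$$\alpha(s)=(1-|s-a|/\delta)_+,\qquad\chi(x)=\min\{1,(g(x)/c-1)_+\},$$
$$T(x,s)=\Big(\alpha(s)u+(1-\alpha(s))\big[(1-\chi(x))x+\chi(x)T_ux\big],\ \pi(s)\Big).$$
This mapping is continuous, and its only fixed point is $(u,a)$. Its first component is a convex combination of $u$, $x$ and $T_ux$, and $|\pi(s)-a|\le|s-a|$. So $T$ is quasi-nonexpansive.

Run the method with the answers $((1-\chi(x))x,\ s\mp\delta)$, taking the minus sign exactly when $s\ge a$. This run does not depend on $u$. Over all choices of $a$, fewer than $2^{N+1}$ values of $s$ occur as queries or outputs. Hence, with probability at least $7/8$, $\alpha$ vanishes throughout the run.

If $\chi(x)>0$, then either $x\in C$, or $\|x\|>2$ and $T_ux=0$. By (4.3), with probability at least $7/8-(N+1)\exp(-c'n)$, the simulated values agree with $T$ at every query and at the output. In that event, an output with $g(x)\ge3c$ has residual at least $3c$. $\square$

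**Example 4.5** *There are norms on $\mathbb R^{n+1}$, with $\rho(t)=O(t^2)$ uniformly in $n$, for which (4.2) for nonexpansive mappings of the whole space needs $\exp(\Omega(n))$ evaluations. Thus A2 cannot be omitted.*

**Proof** Take as unit ball the sum of the cylinder $\{(x,s):|x|\le\frac12,\ |s|\le\frac12\}$ and the Euclidean ball of radius $\frac12$. The Euclidean summand gives the stated smoothness. The norm satisfies $\|(x,s)\|\ge\max\{|x|,|s|\}$, and it equals $|x|$ when $|s|\le|x|/2$.

Choose $u$ uniformly from a $1$-separated set of $\exp(\Omega(n))$ Euclidean unit vectors, and put
$$T(x,s)=\big(x,\ \tfrac12(\tfrac12-|x-u|)_+\big).$$
The second component is $\frac12$-Lipschitz in $x$, so $T$ is nonexpansive. It fixes $(u,1/4)$. Let $g(x,s)=s$ and $c=1/16$.

For a given point, $T(x,s)=(x,0)$ for all but at most one choice of $u$, and the residual is then at least $|s|$. The argument that ends Example 4.3 now applies. $\square$

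## 5. Conclusion

In finite-dimensional spaces that are uniformly convex of power type, the split equilibrium problem can be solved for nonexpansive mappings, without passing to their $\varphi$-analogues. Under Assumption B and a bound on a solution, the only possible source of superpolynomial evaluation complexity is the covering behavior of the two domains, and Theorem 3.8 shows that this obstruction is real. It is absent for smooth norms of power type on rounded domains, and present on cones in $\ell_p^d$ for every $p\in(1,\infty)$ other than $2$. The polynomials obtained here have high degree. We have not determined the optimal degree, or whether the running time can also be made polynomial for general norms.

## References

[1] Anagnostides I, Farina G, Sandholm T, Zhang BH. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432.

[2] Blum E, Oettli W. From optimization and variational inequalities to equilibrium problems. Mathematics Student 1994; 63.

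[3] Boltyanski V, Martini H, Soltan PS. Excursions into Combinatorial Geometry. Springer, 1997.

[4] Browder FE. The fixed point theory of multi-valued mappings in topological vector spaces. Mathematische Annalen 1968; 177: 283–301.

[5] Bruck RE. On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces. Israel Journal of Mathematics 1981; 38: 304–314.

[6] Censor Y, Elfving T. A multiprojection algorithm using Bregman projections in a product space. Numerical Algorithms 1994; 8: 221–239.

[7] Chen X, Li Y, Yannakakis M. Computing a fixed point of contraction maps in polynomial queries. Proceedings of STOC, 2024.

[8] Daskalakis C, Farina G, Zhang BH. Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$. arXiv:2607.23863.

[9] Dinh BV, Son DX, Anh TV. Extragradient algorithms for split equilibrium problem and nonexpansive mapping. arXiv:1508.04914.

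[10] Grötschel M, Lovász L, Schrijver A. Geometric Algorithms and Combinatorial Optimization. Springer, 1988.

[11] Haslebacher S, Lill J, Schnider P, Weber S. Query-efficient fixpoints of $\ell_p$-contractions. arXiv:2503.16089.

[12] Lee YT, Sidford A, Vempala SS. Efficient convex optimization with membership oracles. Proceedings of COLT, 2018.

[13] Matsushita S, Takahashi W. Approximating fixed points of nonexpansive mappings in a Banach space by metric projections. Applied Mathematics and Computation 2008; 196: 422–425.

[14] Oyewole OK, Mewomo OT, Jolaoso LO, Khan SH. An extragradient algorithm for split generalized equilibrium problem and the set of fixed points of quasi-$\varphi$-nonexpansive mappings in Banach spaces. Turkish Journal of Mathematics 2020; 44.

[15] Tran DQ, Muu LD, Nguyen VH. Extragradient algorithms extended to equilibrium problems. Optimization 2008; 57: 749–776.

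[16] Polynomial-time fixed-point computation in every fixed $\ell_p$ norm. arXiv:2612.20066.
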